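\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\piu}{\pi^{\mathrm{u}}}

\title{One Policy Is Minimax up to a Bounded Cost for All Supercritical Wasserstein Penalties and All Samples in Linear Quadratic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

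\begin{document}
\maketitle

\begin{abstract}
In minimax linear-quadratic control with a Wasserstein penalty, the optimal policy of Kim and Yang is computed from a penalty parameter and a disturbance sample. We show that neither has to be known. For each stabilizable and detectable system, we construct one history-dependent policy whose worst-case total cost exceeds the minimax value by an amount that is \emph{bounded in the horizon}. This holds for every penalty above the critical $H_\infty$ level and every empirical distribution. The nominal distribution is the same at all stages, the terminal weight is at most the LQR cost matrix, and the bound depends on the penalty, the sample and the initial state. For compactly supported nominal distributions, the excess over $T$ stages is $O(\log T)$. This order cannot be improved in general, even if only the penalty is unknown. The same policy is average cost optimal for every supercritical penalty and every nominal distribution with a finite second moment. It therefore meets the best Riccati cost certificate for all Wasserstein balls at once.
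\end{abstract}

\section{Introduction}

A distributionally robust controller is designed around two choices: a nominal distribution, usually built from a sample, and a parameter that says how far this distribution is trusted. The second choice is difficult, because it describes an error that the designer has not observed. Too much trust gives up robustness, and too little gives up performance. This paper asks how much is lost by a controller that makes neither choice.

We work in the model of Kim and Yang~\cite{KY}, which builds on~\cite{Yang}. At each stage, an opponent selects the disturbance distribution and pays $\lambda$ times its squared Wasserstein distance from an empirical distribution $\nu$. The main result of~\cite{KY} solves this game by a Riccati equation. For each admissible pair $(\lambda,\nu)$, it gives an affine policy that is optimal over a finite horizon, and a steady-state policy that is average cost optimal in a class defined by transversality conditions. The latter result assumes $BR^{-1}B^\top\succeq\Xi\Xi^\top/\lambda$, which forces the disturbance to enter through the range of the input matrix. Under the same condition, Wu and Ji~\cite{WJ} recently proved turnpike estimates and obtained a nearly stationary policy with a horizon-independent cost gap. Related results cover partial observation~\cite{HY}, Wasserstein balls with Gaussian or elliptical centers~\cite{TIKK,NKLF}, and power-constrained perturbations~\cite{LZHM}. In all of these works, the policy is tuned to the nominal distribution and to the penalty or radius.

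Online control offers a way to avoid tuning~\cite{ABHKS}. For bounded disturbances, Foster and Simchowitz~\cite{FS} obtain regret $O(\log^3T)$ against strongly stable linear feedback. Such a bound does not give a finite cost in the penalized game, where the opponent can use disturbances of any size. Learning is also expected to cost at least $\log T$. For example, Fiechtner and Blanchet~\cite{FB} show that the minimax regret for an unknown i.i.d.\ law in a Gelbrich ball grows logarithmically.

We show that, in the penalized game with an empirical distribution, the cost of learning does not grow with the horizon. Assume stabilizability and detectability, a time-invariant nominal distribution, and a terminal weight no larger than the LQR cost matrix. Let $\lambda_*$ be the critical penalty, below which the game has an infinite value over long horizons. We construct a policy $\piu$ from the system and cost matrices alone. For every $\lambda>\lambda_*$, it has the following properties.
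\begin{itemize}
\item For every empirical $\nu$, its worst-case total cost is within $O(1)$ of the finite-horizon minimax value (Theorem~\ref{thm:fin}). The penalty and the sample points are arbitrary real parameters, and the sample size is not known either.
\item For every compactly supported $\nu$, the excess is $O(\log T)$. For a smooth $\nu$ in a scalar example, no policy achieves $o(\log T)$ for all $\lambda$, even if it knows $\nu$ (Theorem~\ref{thm:low}).
\item For every $\nu$ with a finite second moment, it is exactly average cost optimal, with no transversality condition on either player (Theorem~\ref{thm:inf}).
\end{itemize}
Thus the order of quantifiers in~\cite{KY} can be reversed: the policy may be chosen before $\lambda$ and $\nu$. The condition $BR^{-1}B^\top\succeq\Xi\Xi^\top/\lambda$ is also removed, although that step needs only classical $H_\infty$ arguments. Our policy has growing memory and mixes countably many learners. We make no claim of computational efficiency, and our constants are not uniform in $(\lambda,\nu)$.

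The bounded excess has a simple source. The worst-case distribution for an empirical $\nu$ has finitely many atoms. A controller that knows them roughly can recognize which atom was drawn, subtract its effect, and learn from a signal with no sampling noise. The opponent can blur the atoms, but then loses an amount proportional to the energy of the blur. We arrange that the controller loses only a small fraction of this amount.

Several ingredients are borrowed. The reduction of control to prediction is as in~\cite{FS}, with the disturbance-feedback features of~\cite{ABHKS}. Learners are combined by exponential weights~\cite{CBL}. Error bounds for constant-step gradient methods that scale with the residual energy appear in~\cite{HSK}, and worst-case analyses of temporal-difference learning in~\cite{SW,FW}. Adapting on decoded symbols goes back to decision-directed equalization~\cite{Lucky}. Blending linear controllers according to disturbance size appears in~\cite{YH}, and our estimate of the blending error is modeled on the IMS localization formula~\cite{CFKS}. The lower bound uses the van Trees inequality~\cite{GL}, as does~\cite{FB}.

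\section{Problem Formulations}

We write $|\cdot|$ for the Euclidean or Hilbert--Schmidt norm and set $|x|_P^2:=x^\top Px$. For sequences indexed by $t=0,\ldots,T-1$, we use $\|f\|^2:=\sum_t|f_t|^2$ and the associated inner product. A matrix is stable if its spectral radius is less than one. The probability measures on $\R^k$ with a finite second moment form the set $\cP_2$, equipped with the Wasserstein metric $W_2$ of order two.

\subsection{Minimax Control with Wasserstein Penalty}

The system is
\[
x_{t+1}=Ax_t+Bu_t+\Xi w_t,\qquad x_t\in\R^n,\quad u_t\in\R^m,\quad w_t\in\R^k,
\]
with a deterministic initial state and cost matrices $Q\succeq0$ and $R\succ0$. A control policy $\pi\in\Pi$ chooses $u_t$ as a Borel function of $(x_0,\ldots,x_t)$. An opponent's policy $\gamma\in\Gamma$ chooses the conditional law $\mu_t\in\cP_2$ of $w_t$ as a Borel function of $(x_0,u_0,w_0,\ldots,x_t,u_t)$.

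Given $\lambda>0$ and $\nu\in\cP_2$, the total cost is
\[
J_T^{\lambda,\nu}(\pi,\gamma):=\E\bigg[|x_T|_{Q_f}^2+\sum_{t=0}^{T-1}\big(|x_t|_Q^2+|u_t|_R^2-\lambda W_2(\mu_t,\nu)^2\big)\bigg].
\]
It is set to $-\infty$ if the expected penalty is infinite. Unlike~\cite{KY}, we do not divide by $T$. The average cost is $J_\infty^{\lambda,\nu}:=\limsup_{T}J_T^{\lambda,\nu}/T$ with $Q_f=0$. We call $\nu$ \emph{empirical} if $\nu=\frac1N\sum_{i=1}^N\delta_{\hat w^{(i)}}$ for some $N$ and some points $\hat w^{(i)}\in\R^k$.

\begin{assumption}\label{ass}
$(A,B)$ is stabilizable and $(A,Q^{1/2})$ is detectable. The terminal weight satisfies $0\preceq Q_f\preceq X$, where $X$ is the stabilizing solution of the LQR Riccati equation.
\end{assumption}

This assumption is in force throughout. It allows $Q_f=0$, $Q_f=Q$ and $Q_f=X$. Put
\[
R_0:=R+B^\top XB,\qquad K_0:=-R_0^{-1}B^\top XA,\qquad A_0:=A+BK_0.
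\]
Then $A_0$ is stable and $X=Q+A^\top XA-K_0^\top R_0K_0$.

\subsection{Excess Cost}

The minimax value and the \emph{excess cost} of a policy are
\[
V_T(\lambda,\nu):=\inf_{\pi\in\Pi}\sup_{\gamma\in\Gamma}J_T^{\lambda,\nu}(\pi,\gamma),\qquad
\cE_T(\pi;\lambda,\nu):=\sup_{\gamma\in\Gamma}J_T^{\lambda,\nu}(\pi,\gamma)-V_T(\lambda,\nu).
\]
The benchmark is thus a controller that knows $\lambda$, $\nu$ and $T$. The optimal policy in~\cite[Theorem 1]{KY} is unique and in general varies with $(\lambda,\nu)$, so one cannot ask for zero excess in all these games. We look for one policy whose excess stays bounded in each of them.

\section{Minimax Control with a Known Penalty}

This section prepares the benchmark. All proofs are in the Appendix.

\subsection{Algebraic Riccati Equation}

Let $\Phi:=BR^{-1}B^\top-\Xi\Xi^\top/\lambda$, which may be indefinite, and consider
\begin{equation}\label{ric}
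P_{j+1}=Q+A^\top(I+P_j\Phi)^{-1}P_jA,\qquad P_0=0.
\end{equation}
The critical penalty is
\[
\lambda_*:=\inf\{\lambda>0\mid \lambda I-\Xi^\top P_j\Xi\succ0\ \text{for all } j\}.
\]
If $\lambda<\lambda_*$ and $\nu$ is empirical, then $V_T(\lambda,\nu)=+\infty$ for large $T$~\cite[Lemma 7]{KY}. We treat every \emph{supercritical} penalty $\lambda>\lambda_*$. The next two lemmas belong to standard $H_\infty$ theory~\cite[Chapter 3]{BB}; we prove them in the form needed here.

\begin{lemma}\label{lem:ric}
We have $\lambda_*<\infty$. For $\lambda>\lambda_*$, the recursion~\eqref{ric} converges to a fixed point $P=P^\lambda\succeq X$ with $M:=\lambda I-\Xi^\top P\Xi\succ0$. The matrix $P^\lambda$ is nonincreasing in $\lambda$ and tends to $X$ as $\lambda\to\infty$. Let
\[
K:=-R^{-1}B^\top(I+P\Phi)^{-1}PA,\qquad F:=\lambda^{-1}\Xi^\top(I+P\Phi)^{-1}PA.
\]
Then $A+BK$ and $A_c:=A+BK+\Xi F=(I+\Phi P)^{-1}A$ are stable, and for all $x,w$,
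\begin{equation}\label{square}
|x|_Q^2+|Kx|_R^2+|(A+BK)x+\Xi w|_P^2-\lambda|w|^2=|x|_P^2-|w-Fx|_M^2.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:crit}
There are a subspace $\mathcal X\supset\mathrm{range}\,\Xi$ and a linear map $K_*:\mathcal X\to\R^m$ such that $A+BK_*$ maps $\mathcal X$ into itself and is stable there. Moreover, if $x_0=0$ and $u_t=K_*x_t$, then for all $T$ and $w$,
\[
\sum_{t<T}\big(|x_t|_Q^2+|u_t|_R^2\big)+|x_T|_X^2\le\lambda_*\|w\|^2.
\]
\end{lemma}

\subsection{The Steady-State Policy Pair}

Fix $\lambda>\lambda_*$ and $\nu\in\cP_2$ with mean $\bar w$ and centered covariance $\Sigma$. Define
\[
r:=(I-A_c^\top)^{-1}A_c^\top P\Xi\bar w,\qquad g(x):=(I+P\Phi)^{-1}(PAx+P\Xi\bar w+r).
\]
The steady-state policy of~\cite{KY} is $\pi^\circ(x):=-R^{-1}B^\top g(x)$, an affine map with linear part $K$. Given i.i.d.\ vectors $\xi_t\sim\nu$, define the \emph{reference process} by $x_0^\circ:=x_0$ and
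\[
u_t^\circ:=\pi^\circ(x_t^\circ),\quad
w_t^\circ:=\bar w+\lambda^{-1}\Xi^\top g(x_t^\circ)+\lambda M^{-1}(\xi_t-\bar w),\quad
x_{t+1}^\circ:=Ax_t^\circ+Bu_t^\circ+\Xi w_t^\circ.
\]
Its state matrix is $A_c$. Hence its second moments are bounded, and $\E x_t^\circ$ converges geometrically to $\bar x:=(I-A_c)^{-1}(I+\Phi P)^{-1}(\Xi\bar w-\Phi r)$. Let $\gamma^\circ\in\Gamma$ generate $w^\circ$ whatever the controller does. This is possible because $x_t^\circ$ is a function of past disturbances. Finally, put
\[
\rho(\lambda,\nu):=\lambda\,\mathrm{tr}[M^{-1}\Xi^\top P\Xi\Sigma]+\bar w^\top\Xi^\top g(\bar x).
\]

Any opponent can be compared with the reference process. Optimal couplings can be selected measurably~\cite[Corollary 5.22]{Villani}. We may therefore draw $(w_t,\xi_t)$, given $\cF_t:=\sigma(w_s,\xi_s:s<t)$, from an optimal coupling of $\mu_t$ and $\nu$. Then $\xi_t\sim\nu$ is independent of $\cF_t$, and the expected penalty is $\lambda\E\|w-\xi\|^2$. We drive the reference process by this $\xi$ and call
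\[
d_t:=w_t-w_t^\circ
\]
the opponent's \emph{deviation}. Opponents with an infinite expected penalty are irrelevant to upper bounds and are excluded from now on.

\begin{proposition}\label{prop:known}
For $\lambda>\lambda_*$ and $\nu\in\cP_2$, there are $c_0,C>0$ such that, for all $T$, $\pi$ and $\gamma$,
\begin{align}
J_T^{\lambda,\nu}(\pi^\circ,\gamma)&\le T\rho(\lambda,\nu)+C-c_0\E\|d\|^2,\label{up}\\
J_T^{\lambda,\nu}(\pi,\gamma^\circ)&\ge T\rho(\lambda,\nu)-C+\frac12\E\sum_{t<T}|u_t-u_t^\circ|_R^2.\label{down}
\end{align}
In particular, $|V_T(\lambda,\nu)-T\rho(\lambda,\nu)|\le C$.
\end{proposition}

The margin $c_0\E\|d\|^2$ in~\eqref{up} is what will pay for learning.

\section{Minimax Control with an Unknown Penalty and Sample}\label{sec:main}

At time $t+1$, the controller can compute $\Xi w_t$, and hence the orthogonal projection of $w_t$ onto $(\ker\Xi)^\perp$. In the construction and analysis of our policy, $w_t$ and $w_t^\circ$ stand for these projections. This changes no trajectory and can only decrease $\|d\|$.

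\subsection{Control as Prediction}

We parameterize the input as $u_t=K_0x_t+R_0^{-1/2}v_t$ and define
\[
\cC_T:=\sum_{t<T}\big(|x_t|_Q^2+|u_t|_R^2\big)+|x_T|_X^2,\qquad
(\cS f)_s:=\sum_{t=s}^{T-1}(A_0^\top)^{t-s}f_t.
\]
Let $p(w):=\cS X\Xi w$ and $D:=-R_0^{-1/2}B^\top$. Let $\cU w$ be the signal $v$ produced by the feedback $K_*$ from the zero state under the disturbance $w$. The operator $\cU$ is linear and strictly causal. Set $\cN w:=Dp(w)-\cU w$.

Fix $\alpha_0\in(0,1)$ above the spectral radii of $A_0$ and $(A+BK_*)|_{\mathcal X}$. There is $C_0\ge1$, independent of $T$, such that the $(s,t)$ blocks of $D\cS X\Xi$, $\cU$ and $\cN$ have norm at most $C_0\alpha_0^{|t-s|}$. Put $\beta_0:=2C_0/(1-\alpha_0)$. If $|w_t|\le b$ for all $t$, then the entries of $Dp(w)$ and $\cN w$ are bounded by $\beta_0b$. At time $t$, we estimate an entry with index $s<t$ by setting $w_t,w_{t+1},\ldots$ to zero. This \emph{truncated estimate} does not depend on $T$ and has error at most $\beta_0b\,\alpha_0^{t-s}$.

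For $\alpha\in(\alpha_0,1)$, define the features
\[
z_t(w):=(1,\alpha w_{t-1},\alpha^2w_{t-2},\ldots,\alpha^tw_0,0,\ldots).
\]
Consider a triple $(\bar p,G,\hat A)\in\R^n\times\R^{n\times n}\times\R^{n\times n}$ in which $\hat A$ has spectral radius less than $\alpha$. It defines a Hilbert--Schmidt operator $\Theta$, with blocks $\bar p$ and $\alpha^{-j}G\hat A^{j-1}\Xi$, $j\geq 1$, so that
\[
\Theta z_t(w)=\bar p+G\sum_{j=1}^t\hat A^{j-1}\Xi w_{t-j}.
\]
The temporal-difference error of any Hilbert--Schmidt $\Theta$ is
\[
\tau_t(\Theta;w):=X\Xi w_t+A_0^\top\Theta z_{t+1}(w)-\Theta z_t(w).
\]

\begin{lemma}\label{lem:pred}
\begin{enumerate}[(a)]
\item The difference $\cC_T-\|v-Dp(w)\|^2$ does not depend on $v$.
\item Let $\lambda>\lambda_*$ and $\nu\in\cP_2$, and let $\alpha\in(\alpha_0,1)$ exceed the spectral radius of $A+BK$. Some triple defines an operator $\Theta^\star$ with the following properties. Under any disturbance $w$, the policy $\pi^\circ$ produces $v_t=D\Theta^\star z_t(w)+O(\alpha^t)$. Moreover,
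\[
\tau_t(\Theta^\star;w^\circ)=h(\xi_t)+O(\alpha^t),\qquad h(\xi):=\lambda P\Xi M^{-1}(\xi-\bar w).
\]
Both remainders are deterministic and do not depend on the disturbance.
\end{enumerate}
\end{lemma}

When $\nu$ is empirical, $h(\xi_t)$ takes finitely many values, with rational probabilities. This is the property that we exploit.

\subsection{A Countable Family of Experts}

Our targets depend on future disturbances, so past losses are never known exactly. Exponential weights tolerates this at the price of a constant factor.

\begin{lemma}\label{lem:mix}
Let the proposals $c_t^i$, $i\ge1$, and the targets $y_t$ have norm at most $\beta$ for $t$ in a finite interval $I$. Suppose that $|y_{s|t}-y_s|\le\beta\alpha_0^{t-s}$ for $s<t$. With $\eta:=(1-\alpha_0)/(110\beta^2)$, define probability weights
\[
\omega_t(i)\propto\frac1{i(i+1)}\exp\Big(-\eta\sum_{s\in I,\,s<t}|c_s^i-y_{s|t}|^2\Big),
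\]
and let $c_t:=\sum_i\omega_t(i)c_t^i$. Then, for every $i$,
\[
\sum_{t\in I}\big(|c_t-y_t|^2-|c_t^i-y_t|^2\big)\le\eta^{-1}\log(i(i+1)).
\]
\end{lemma}

For each $\alpha$, list the operators defined by rational triples as $\Theta^{(1)},\Theta^{(2)},\ldots$, ordered by the largest absolute numerator or denominator in the triple. An \emph{expert} is specified by a rational $\alpha\in(\alpha_0,1)$, an integer $b\ge1$, a center $\Theta^c$ from this list, and a rational radius $\kappa\in(0,1)$. It observes only $w_t^b$, the projection of $w_t$ onto the ball of radius $b$. From $w_0^b,\ldots,w_{t-1}^b$ it computes an operator $\Theta_t$ with $|\Theta_t-\Theta^c|\le\kappa$. There are two kinds of experts. In describing them, we write $z_t:=z_t(w^b)$.

\paragraph{Mixing experts.}
Let $\bar\Theta^{(i)}$ be the projection of $\Theta^{(i)}$ onto the ball of radius $\kappa$ about $\Theta^c$. Use the weights of Lemma~\ref{lem:mix} with the proposals $D\bar\Theta^{(i)}z_t$, the targets $Dp(w^b)_t$ and their truncated estimates. Take $\beta\ge\beta_0b$ to be a fixed bound on the proposals. The expert outputs $\Theta_t:=\sum_i\omega_t(i)\bar\Theta^{(i)}$.

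\paragraph{Decoding experts.}
These have three more parameters: an integer $n_0$, a rational probability vector $\phi\in\R^{n_0}$, and a rational matrix $H^c\in\R^{n\times n_0}$. Put $W:=D^\top D+\kappa I$ and $\cG:=\cS^*W\cS$. The blocks
\[
\cG_{s,t}=\sum_{i=0}^{\min(s,t)}A_0^{s-i}W(A_0^\top)^{t-i}
\]
do not depend on $T$. Start from $(\Theta_0,H_0):=(\Theta^c,H^c)$.

After observing $w_t^b$, the expert finds the first column of $H^c$ nearest to $\tau_t(\Theta^c;w^b)$. If this is column $j$, it sets $\hat\chi_t:=\mathbf 1_j-\phi$, where $\mathbf 1_j$ is the $j$th unit vector. It then forms
\begin{gather*}
Z_t(\Theta,H):=\Theta z_t-A_0^\top\Theta z_{t+1}+H\hat\chi_t,\qquad
f_t:=X\Xi w_t^b-Z_t(\Theta_t,H_t),\\
\nabla_t:=\sum_{s\le t}Z_t^*\cG_{t,s}f_s+\sum_{s<t}Z_s^*\cG_{s,t}f_t.
\end{gather*}
Thus $f_t$ is the temporal-difference error after the decoded atom has been subtracted. The next pair $(\Theta_{t+1},H_{t+1})$ is the projection of $(\Theta_t,H_t)+\kappa^2\nabla_t$ onto the product of the balls of radius $\kappa$ about $\Theta^c$ and $H^c$.

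\medskip
There are countably many experts. For $T\ge2$, let $L_T:=1$ if $\nu$ is empirical and $L_T:=\log T$ otherwise.

\begin{lemma}\label{lem:expert}
Let $\lambda>\lambda_*$ and let $\nu$ have compact support. Fix a rational $\alpha$ and $\Theta^\star$ as in Lemma~\ref{lem:pred}, and an integer $b$ such that $|w_t^\circ|\le b-1$ almost surely for all $t$. For every $\varepsilon\in(0,1)$, there are an expert with these $\alpha,b$ and a constant $C_\varepsilon$ such that $|\Theta_t-\Theta^\star|\le\varepsilon$ for all $t$, and
\[
\Reg:=\sum_{t<T}\Big(|Dp(w^b)_t-D\Theta_tz_t|^2-|Dp(w^b)_t-D\Theta^\star z_t|^2\Big)
\]
satisfies $\E\,\Reg\le\varepsilon\E\|d\|^2+C_\varepsilon L_T$ for all $T\ge2$ and all opponents.
\end{lemma}

\subsection{Finite-Horizon Case}

It remains to combine the experts and to protect them against large disturbances. Enumerate the experts by $i=1,2,\ldots$, and denote their outputs and features by $\Theta_t^i$ and $z_t^i(\cdot)$. The policy $\piu$ is defined in three steps.

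\begin{enumerate}
\item \emph{Levels.} Start at level $\ell_0:=2$. Call $t$ an \emph{exceedance} if $|w_t|>\ell_t$. The level rises from $\ell$ to $\ell+1$ just after the $2^\ell$th exceedance at level $\ell$. An \emph{epoch} is a maximal interval on which the level is constant.

\item \emph{Proposals.} Set
\[
\psi_t:=\min\Big\{1,\frac{\log\max\{|w_t|,\ell_t\}}{\log\ell_t}-1\Big\},\qquad \tilde w_t:=(1-\psi_t)w_t.
\]
Then $\psi_t=0$ except at exceedances, and $|\tilde w_t|\le\ell_t^2$. Expert $i$ proposes
\[
c_t^i:=D\Theta_t^iz_t^i(\tilde w)-(\cU\tilde w)_t.
\]
Let $\bar c_t^i$ be the projection of $c_t^i$ onto the ball of radius $\beta_0\ell_t^3$.

\item \emph{Aggregation.} For $a>0$, let $y^{[a]}$ be the image under $\cN$ of the sequence $(w_t1_{\{|w_t|\le a\}})_t$. In the epoch of level $\ell$, run Lemma~\ref{lem:mix} afresh with the proposals $\bar c_t^i$, the targets $y_t^{[\ell^4]}$, their truncated estimates, and $\beta=\beta_0\ell^4$. With the resulting $c_t$, apply
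\[
u_t=K_0x_t+R_0^{-1/2}\big((\cU w)_t+c_t\big).
\]
\end{enumerate}
This policy is deterministic and causal, and it uses only $(A,B,\Xi,Q,R)$.

\begin{theorem}[Bounded excess cost]\label{thm:fin}
Suppose that Assumption~\ref{ass} holds. For every initial state and every $\lambda>\lambda_*$, the policy $\piu$ has the following properties.
\begin{enumerate}[(a)]
\item For every empirical distribution $\nu$,
\[
\sup_{T\ge2}\cE_T(\piu;\lambda,\nu)<\infty.
\]
\item For every compactly supported $\nu$,
\[
\sup_{T\ge2}\frac{\cE_T(\piu;\lambda,\nu)}{\log T}<\infty.
\]
\end{enumerate}
\end{theorem}

The difference between the two parts is real. With a smooth nominal distribution, ignorance of the penalty alone can force logarithmic growth.

\begin{theorem}[Lower bound]\label{thm:low}
Consider the scalar system with $A=0$, $B=\Xi=Q=R=1$ and $Q_f\in[0,1]$, for which $\lambda_*=1$. Let $\nu$ have density proportional to $(1-(\xi-1)^2)^4$ on $[0,2]$. There is $c_1>0$ such that every $\pi\in\Pi$ satisfies
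\[
\limsup_{T\to\infty}\frac{\cE_T(\pi;\lambda,\nu)}{\log T}\ge c_1
\]
for all $\lambda$ in a residual, and hence dense, subset of $[2,3]$.
\end{theorem}

\subsection{Infinite-Horizon Case}

Empirical distributions are dense in $\cP_2$, and the average cost is insensitive to the constants in Theorem~\ref{thm:fin}. This gives exact optimality with no condition on the support.

\begin{theorem}[Average cost optimality]\label{thm:inf}
Suppose that Assumption~\ref{ass} holds. For every initial state, every $\lambda>\lambda_*$ and every $\nu\in\cP_2$,
\[
J_\infty^{\lambda,\nu}(\piu,\gamma)\le\rho(\lambda,\nu)\le J_\infty^{\lambda,\nu}(\pi,\gamma^\circ)\qquad\forall(\pi,\gamma)\in\Pi\times\Gamma.
\]
Thus $(\piu,\gamma^\circ)$ is a saddle point, in which only $\gamma^\circ$ depends on $(\lambda,\nu)$.
\end{theorem}

\section{Distributional Robustness with Wasserstein Ambiguity Sets}

In~\cite[Theorem 7]{KY}, the policy tuned to $(\lambda,\nu)$ is certified to cost at most $\lambda\theta^2+\rho(\lambda,\nu)$ on the Wasserstein ball of radius $\theta$ about $\nu$. The best certificate calls for a different policy for each ball. Our policy meets all of these certificates.

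\begin{cor}\label{cor}
Suppose that Assumption~\ref{ass} holds. Let $\nu\in\cP_2$ and $\theta\ge0$, and let the opponent satisfy $W_2(\mu_t,\nu)\le\theta$ for all $t$. Under $\piu$,
\[
\limsup_{T\to\infty}\frac1T\E\sum_{t<T}\big(|x_t|_Q^2+|u_t|_R^2\big)\le\inf_{\lambda>\lambda_*}\big[\lambda\theta^2+\rho(\lambda,\nu)\big].
\]
If $\nu$ is empirical, then for each $\lambda>\lambda_*$ the expected $T$-stage cost is at most $T[\lambda\theta^2+\rho(\lambda,\nu)]+O(1)$. If the disturbances are i.i.d.\ with law $\mu\in\cP_2$, then $\piu$ attains the optimal average cost of a controller that knows $\mu$.
\end{cor}

\section{Conclusions}

For stabilizable and detectable systems with a time-invariant nominal distribution, one policy solves the average cost Wasserstein-penalized problem for all supercritical penalties and all nominal distributions in $\cP_2$. With $Q_f\preceq X$, its finite-horizon excess is bounded for empirical distributions and at most logarithmic for compactly supported ones, where the logarithm cannot be removed in general. We have not treated the critical penalty $\lambda=\lambda_*$. It also remains open whether bounded excess can be achieved by a finite-dimensional controller with explicit constants.

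\appendix
\section{Proofs}

The letter $C$ denotes constants that may depend on the system, $\lambda$, $\nu$ and $x_0$, but not on $T$, the opponent or the sample path. We repeatedly use that a matrix with entries bounded by $C\alpha^{|t-s|}$, $\alpha<1$, has operator norm bounded independently of its size.

\subsection{Proof of Lemma~\ref{lem:ric}}

\begin{proof}
We use the finite-horizon solution (\cite[Chapter 3]{BB}, or~\cite[Theorem 1]{KY} with $\nu=\delta_0$). If $\lambda I-\Xi^\top P_i\Xi\succ0$ for $i<j$, then $P_j$ is well defined, and $|x|^2_{P_j}$ is the value of the $j$-stage deterministic game with payoff $\sum_t(|x_t|_Q^2+|u_t|_R^2-\lambda|w_t|^2)$. Both players have linear optimal policies, and each step satisfies the corresponding version of~\eqref{square}.

The value is nondecreasing in $j$ and nonincreasing in $\lambda$. By induction on $j$, the condition defining $\lambda_*$ therefore holds for every $\lambda>\lambda_*$. Let $\lambda_0$ be the squared energy gain of the feedback $K_0$. The disturbance $w$ produces the state $\Xi w$ from rest, so for $\lambda>\lambda_0$ induction gives $\Xi^\top P_j\Xi\preceq\lambda_0I$. Hence $\lambda_*\le\lambda_0$.

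Fix $\lambda_*<\lambda_1<\lambda$. Apply $K_0$ to the response to the initial state, and the optimal policy for $\lambda_1$ to the response to the disturbance. The quadratic cost of this superposition is at most
\[
\big(|x|_X+\sqrt{\lambda_1}\|w\|\big)^2\le\frac{\lambda}{\lambda-\lambda_1}|x|_X^2+\lambda\|w\|^2.
\]
Thus $P_j$ increases to a limit $P\preceq\frac{\lambda}{\lambda-\lambda_1}X$. Taking $w=0$ gives $P\succeq X$, so $P^\lambda\to X$. Comparison with $\lambda_1$ gives $M\succeq(\lambda-\lambda_1)I$. We may therefore pass to the limit, which gives the fixed-point equation and~\eqref{square}. Setting $w=0$ in~\eqref{square} and using detectability shows that $A+BK$ is stable.

Let $(u^j,w^j)$ be the saddle trajectory of the $j$-stage game from $x$. The costates $P_{j-t}x_t$ satisfy the first-order conditions in $u$. By convexity, $u^j$ minimizes the quadratic cost against the fixed sequence $w^j$. This cost is therefore at most $|x|^2_{P^{\lambda_1}}+\lambda_1\|w^j\|^2$. It is also at least $\lambda\|w^j\|^2$, so $\|w^j\|$ is bounded in $j$. Since $w_t^j\to FA_c^tx$, the sequence $FA_c^tx$ is square summable. Now $A_c^tx$ is the response of the stable matrix $A+BK$ to this disturbance, and so it tends to zero.
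\end{proof}

\subsection{Proof of Lemma~\ref{lem:crit}}

\begin{proof}
Let $V(x):=\lim_{\lambda\downarrow\lambda_*}|x|^2_{P^\lambda}\ge|x|_X^2$ and $\mathcal X:=\{V<\infty\}$. This is a subspace on which $V$ is a quadratic form. It contains the range of $\Xi$ because $\Xi^\top P^\lambda\Xi\prec\lambda I$. Write $K^\lambda$ for the gain in Lemma~\ref{lem:ric}. By~\eqref{square}, $|K^\lambda x|_R^2\le V(x)$, so $K^\lambda|_{\mathcal X}$ converges to some $K_*$ along a sequence $\lambda\downarrow\lambda_*$. For $\lambda\le\lambda_1$ and $x\in\mathcal X$,
\[
|x|_Q^2+|K^\lambda x|_R^2+|(A+BK^\lambda)x+\Xi w|^2_{P^{\lambda_1}}\le V(x)+\lambda|w|^2.
\]
Letting first $\lambda$ and then $\lambda_1$ decrease to $\lambda_*$ gives
\[
|x|_Q^2+|K_*x|_R^2+V((A+BK_*)x+\Xi w)\le V(x)+\lambda_*|w|^2.
\]
This proves invariance and, after summation, the cost bound. An eigenvector of $A+BK_*$ with an eigenvalue of modulus at least one would satisfy $Qx=0$ and $K_*x=0$, contradicting detectability.
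\end{proof}

\subsection{Proof of Proposition~\ref{prop:known}}

\begin{proof}
Put $q_t:=Px_t^\circ+r$ and $g_t:=g(x_t^\circ)$, and let $h$ be as in Lemma~\ref{lem:pred}. The definitions and the fixed-point equation give
\begin{equation}\label{foc}
q_t=Qx_t^\circ+A^\top g_t,\quad Ru_t^\circ=-B^\top g_t,\quad q_{t+1}=g_t+h(\xi_t),\quad \lambda(w_t^\circ-\xi_t)=\Xi^\top q_{t+1}.
\end{equation}
Consequently,
\[
|x_t^\circ|_Q^2+|u_t^\circ|_R^2-\lambda|w_t^\circ-\xi_t|^2
=q_t^\top x_t^\circ-q_{t+1}^\top x_{t+1}^\circ+h(\xi_t)^\top(Ax_t^\circ+Bu_t^\circ)+q_{t+1}^\top\Xi\xi_t.
\]
The third term on the right has mean zero, and the mean of the last term converges geometrically to $\rho$. The expected sum over $t<T$ is thus $T\rho+O(1)$.

Consider any policy with square-integrable inputs, and put $\zeta:=x-x^\circ$ and $a:=u-u^\circ$. By~\eqref{foc},
\[
\zeta_t^\top Qx_t^\circ+a_t^\top Ru_t^\circ-\lambda d_t^\top(w_t^\circ-\xi_t)
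=q_t^\top\zeta_t-q_{t+1}^\top\zeta_{t+1}+h(\xi_t)^\top(A\zeta_t+Ba_t).
\]
The last term has mean zero, since $\zeta_t$ and $a_t$ are $\cF_t$-measurable. Expanding the squares gives
\begin{equation}\label{expand}
\begin{split}
\E\sum_{t<T}&\big(|x_t|_Q^2+|u_t|_R^2-\lambda|w_t-\xi_t|^2\big)\\
&=T\rho+O(1)+\E\sum_{t<T}\big(|\zeta_t|_Q^2+|a_t|_R^2-\lambda|d_t|^2\big)-2\E\,q_T^\top\zeta_T.
\end{split}
\end{equation}

Under $\gamma^\circ$, use the coupling that defines $w^\circ$. Then $d=0$ and the expected penalty is at most $\lambda\E\|w^\circ-\xi\|^2$. Detectability gives $|\zeta_T|^2\le C\sum_{t<T}(|\zeta_t|_Q^2+|a_t|_R^2)$. The last term of~\eqref{expand} is therefore absorbed by half of the sum and a constant, which proves~\eqref{down}. If the inputs are not square integrable, the cost is $+\infty$.

For $\pi^\circ$ we have $a=K\zeta$. Call $((Q^{1/2}x_t,R^{1/2}u_t)_{t<T},X^{1/2}x_T)$ the \emph{output}; its squared norm is $\cC_T$. Let $\cT_\lambda$ and $\cT_*$ map the disturbance to the output from the zero state under $u=Kx$ and $u=K_*x$, respectively. Summing~\eqref{square} and using $P\succeq X$ gives
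\[
\|\cT_\lambda d\|^2\le\lambda\|d\|^2-\sum_{t<T}|d_t-F\zeta_t|_M^2.
\]
Since $\zeta_{t+1}=A_c\zeta_t+\Xi(d_t-F\zeta_t)$ with $A_c$ stable, we have $\|d\|\le C\|d-F\zeta\|$. Together with Lemma~\ref{lem:crit}, this gives a number $\lambda'<\lambda$, independent of $T$, such that
\begin{equation}\label{gain}
\|\cT_\lambda\|^2\le\lambda',\qquad\|\cT_*\|^2\le\lambda'.
\end{equation}
Add $\E|x_T|_X^2$ to~\eqref{expand} and use $|\zeta_T|\le C\|d\|$. For every $\varepsilon>0$, we obtain
\begin{equation}\label{base}
\E\big[\cC_T(\pi^\circ)-\lambda\|w-\xi\|^2\big]\le T\rho+\E\big[\|\cT_\lambda d\|^2-(\lambda-\varepsilon)\|d\|^2\big]+C_\varepsilon.
\end{equation}
Since $Q_f\preceq X$, inequalities~\eqref{gain} and~\eqref{base} prove~\eqref{up}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pred}}

\begin{proof}
(a) The LQR Riccati equation gives $|x|_Q^2+|u|_R^2+|Ax+Bu|_X^2=|x|_X^2+|v|^2$. Hence
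\[
\cC_T=|x_0|_X^2+\sum_{t<T}\big(|v_t|^2+2(X\Xi w_t)^\top(Ax_t+Bu_t)+|\Xi w_t|_X^2\big).
\]
The part of $Ax_t+Bu_t$ that depends on $v$ is $\sum_{s\le t}A_0^{t-s}BR_0^{-1/2}v_s$. The part of $\cC_T$ that depends on $v$ is therefore $\|v\|^2-2\langle v,Dp(w)\rangle$.

(b) Define the affine map $p^\circ(x):=g(x)-X(Ax+B\pi^\circ(x))$. Using $Px+r=Qx+A^\top g(x)$ and the LQR Riccati equation, we find
\[
B^\top p^\circ(x)=-R_0(\pi^\circ(x)-K_0x),\qquad A_0^\top p^\circ(x)=Px+r-Xx.
\]
The first identity says that $\pi^\circ$ produces $v_t=Dp^\circ(x_t)$. The second, with~\eqref{foc}, gives
\[
X\Xi w_t^\circ+A_0^\top p^\circ(x_{t+1}^\circ)-p^\circ(x_t^\circ)=q_{t+1}-g_t=h(\xi_t).
\]
Let $x^e$ be the equilibrium of the undisturbed system under $\pi^\circ$, and let $\hat A:=A+BK$. Under $\pi^\circ$ and any $w$,
\[
x_t=x^e+\sum_{j=1}^t\hat A^{j-1}\Xi w_{t-j}+\hat A^t(x_0-x^e).
\]
Both claims follow by taking the triple $(p^\circ(x^e),G,\hat A)$, where $G$ is the linear part of $p^\circ$.
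\end{proof}

\subsection{Proof of Lemma~\ref{lem:mix}}

\begin{proof}
By scaling, take $\beta=1$. Let $\omega_t'$ be the weights computed with $y_s$ in place of $y_{s|t}$. Write $\mathsf E_t$ for the average over $i$ under $\omega_t'$, and put $c_t':=\mathsf E_tc_t^i$ and $\sigma_t^2:=\mathsf E_t|c_t^i-c_t'|^2$.

The loss $|c_t^i-y_t|^2$ lies in $[0,4]$. Its mean is $|c_t'-y_t|^2+\sigma_t^2$ and its variance is at most $16\sigma_t^2$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,
\[
-\eta^{-1}\log\mathsf E_te^{-\eta|c_t^i-y_t|^2}\ge|c_t'-y_t|^2+(1-16\eta)\sigma_t^2.
\]
The left-hand sides telescope. Keeping only the $i$th term of the final normalizing sum gives
\begin{equation}\label{ideal}
\sum_t|c_t'-y_t|^2+(1-16\eta)\sum_t\sigma_t^2\le\sum_t|c_t^i-y_t|^2+\eta^{-1}\log(i(i+1)).
\end{equation}

The actual weights satisfy $\omega_t(i)\propto\omega_t'(i)e^{\eta U_t(i)}$, where
\[
U_t(i):=2\sum_{s\in I,\,s<t}(c_s^i-c_s')^\top(y_{s|t}-y_s),\qquad|\eta U_t(i)|\le1.
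\]
We also have $\omega_t'\le e^{4\eta(t-s)}\omega_s'$ and $\alpha_0e^{2\eta}\le\alpha_1:=(1+\alpha_0)/2$. Minkowski's inequality gives $(\mathsf E_tU_t^2)^{1/2}\le2\sum_{s<t}\alpha_1^{t-s}\sigma_s$. As $|e^x-1|\le2|x|$ for $|x|\le1$,
\[
|c_t-c_t'|=\frac{|\mathsf E_t[(c_t^i-c_t')(e^{\eta U_t}-1)]|}{\mathsf E_te^{\eta U_t}}\le4e\eta\,\sigma_t\sum_{s<t}\alpha_1^{t-s}\sigma_s.
\]
The loss is $4$-Lipschitz on the unit ball. Replacing $c'$ by $c$ therefore adds at most $\frac{32e\eta}{1-\alpha_0}\sum_t\sigma_t^2$ to the total loss. Since $16+32e<110$, the variance term in~\eqref{ideal} absorbs this amount.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:expert}}

\begin{proof}
Take a rational $\kappa\le\varepsilon/2$ and a center with $|\Theta^c-\Theta^\star|\le\kappa$. Then $|\Theta_t-\Theta^\star|\le2\kappa\le\varepsilon$.

For a general compactly supported $\nu$, use the mixing expert. The map from triples to operators is locally Lipschitz, and the number of rational triples with numerators and denominators bounded by $CT$ is polynomial in $T$. Hence some $i\le T^C$ satisfies $|\Theta^{(i)}-\Theta^\star|\le C/T$. Projection does not increase this distance, so the total loss of $\bar\Theta^{(i)}$ exceeds that of $\Theta^\star$ by at most $C$. Lemma~\ref{lem:mix} gives $\Reg\le C_\varepsilon\log T$.

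Now let $\nu$ be empirical. Let the columns of $H^\star$ be the distinct values of $h(\xi_t)$, and let $\phi$ be their probabilities. Then $\phi$ is rational and $H^\star\phi=0$. Put $\chi_t:=\mathbf 1_j-\phi$ when $h(\xi_t)$ is column $j$. Thus
\[
h(\xi_t)=H^\star\chi_t,\qquad\E[\chi_t\mid\cF_t]=0.
\]
Use a decoding expert with this $\phi$ and with $|H^c-H^\star|\le\kappa$. Below, $\kappa$ is sufficiently small and \emph{$C$ does not depend on $\kappa$}. The quantities $z_t$, $Z_t$, $\Theta_t$, $H_t$ and $f_t$ are bounded by $C$, and $|\cG_{s,t}|\le C\alpha^{|t-s|}$. The pair $(\Theta_t,H_t)$ is $\cF_t$-measurable.

\emph{Step 1: decoding errors.}
Since $|w_t^b-w_t^\circ|\le|d_t|$, Lemma~\ref{lem:pred} gives
\[
\tau_t(\Theta^\star;w^b)=H^\star\chi_t+e_t,\qquad\|e\|^2\le C(1+\|d\|^2).
\]
Replacing $(\Theta^\star,H^\star)$ by $(\Theta^c,H^c)$ moves the temporal-difference error and each column by at most $C\kappa$. Let $\sigma>0$ be the smallest distance between two columns of $H^\star$; with one column, there are no decoding errors. For small $\kappa$, the event $\hat\chi_t\ne\chi_t$ implies $|e_t|\ge\sigma/4$. Put
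\[
f_t^\star:=X\Xi w_t^b-Z_t(\Theta^\star,H^\star)=e_t+H^\star(\chi_t-\hat\chi_t).
\]
It follows that
\begin{equation}\label{errors}
\#\{t<T:\hat\chi_t\ne\chi_t\}+\|f^\star\|^2\le C(1+\|d\|^2).
\end{equation}

\emph{Step 2: the gradient inequalities.}
Put $a_t:=Z_t(\Theta^\star-\Theta_t,0)$ and $a_t':=Z_t(0,H^\star-H_t)$, so that $f=f^\star+a+a'$. The definition of $\nabla_t$ gives $\|\nabla\|\le C\|f\|$. The projection acts on the two components separately and is nonexpansive. Writing $\nabla_t^\Theta$ for the first component of $\nabla_t$, we have
\[
|\Theta_{t+1}-\Theta^\star|^2\le|\Theta_t-\Theta^\star|^2-2\kappa^2\langle\nabla_t^\Theta,\Theta^\star-\Theta_t\rangle+\kappa^4|\nabla_t|^2.
\]
Hence $\sum_t\langle\nabla_t^\Theta,\Theta^\star-\Theta_t\rangle\le\frac12+C\kappa^2\|f\|^2$. Moreover,
\[
\langle a,\cG f\rangle-\sum_t\langle\nabla_t^\Theta,\Theta^\star-\Theta_t\rangle
=\sum_{s<t}\langle Z_s(\Theta_t-\Theta_s,0),\cG_{s,t}f_t\rangle
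\le C\kappa^2\sum_{s\le j<t}\alpha^{t-s}|\nabla_j||f_t|,
\]
which is at most $C\kappa^2\|f\|^2$. The same argument applies to $H$. Therefore
\begin{equation}\label{ogd}
\langle a,\cG f\rangle\le1+C\kappa^2\|f\|^2,\qquad\langle a',\cG f\rangle\le1+C\kappa^2\|f\|^2.
\end{equation}
Adding these inequalities gives
\[
\langle f,\cG f\rangle\le\langle f^\star,\cG f\rangle+2+C\kappa^2\|f\|^2
\le\tfrac12\langle f,\cG f\rangle+C\|f^\star\|^2+2+C\kappa^2\|f\|^2.
\]
Since $f_t=(\cS f)_t-A_0^\top(\cS f)_{t+1}$ with $(\cS f)_T=0$, we have $\langle f,\cG f\rangle\ge\kappa\|\cS f\|^2\ge\kappa\|f\|^2/C$. For small $\kappa$, inequality~\eqref{errors} now yields
\begin{equation}\label{energy}
\kappa^2\|f\|^2\le C\kappa(1+\|d\|^2).
\end{equation}

\emph{Step 3: the prediction loss.}
Write $p:=p(w^b)$, $\hat p_t:=\Theta_tz_t$, $p_t^\star:=\Theta^\star z_t$ and $\Delta:=p^\star-\hat p$. Then $|\Delta_t|\le C\kappa$. Put $o_t:=A_0^\top(\Theta_{t+1}-\Theta_t)z_{t+1}$, so that $\|o\|\le C\kappa^2\|f\|$. Direct substitution gives
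\[
X\Xi w_t^b+A_0^\top\hat p_{t+1}-\hat p_t=f_t+o_t+H_t\hat\chi_t,\qquad\Delta_t-A_0^\top\Delta_{t+1}=a_t+o_t.
\]
Apply $\cS$ to these identities and to the first identity in Step 1. Writing $H\hat\chi$ for $(H_t\hat\chi_t)_t$, we get
\[
p-\hat p\simeq\cS(f+o+H\hat\chi),\qquad\Delta\simeq\cS(a+o),\qquad p-p^\star\simeq\cS(H^\star\chi+e).
\]
Here $\simeq$ means equality up to a boundary sequence whose $s$th entry is bounded by $C\alpha^{T-s}$. All sequences involved are uniformly bounded, so the boundary sequences change the inner products below by at most $C$.

Let $\Reg_W:=\sum_t(|p_t-\hat p_t|_W^2-|p_t-p_t^\star|_W^2)$, and define $\Reg_I$ in the same way with the identity matrix. Using $2\langle\Delta,W\cS o\rangle-\langle\Delta,W\Delta\rangle\le\langle o,\cG o\rangle$, we obtain
\begin{align*}
\Reg_W&=2\langle\Delta,W(p-\hat p)\rangle-\langle\Delta,W\Delta\rangle\\
&\le2\langle a+o,\cG f\rangle+\langle o,\cG o\rangle+2\sum_{s\le t}\Delta_s^\top W(A_0^\top)^{t-s}H_t\hat\chi_t+C.
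\end{align*}
By~\eqref{ogd} and~\eqref{energy}, the first two terms total at most $C+C\kappa\|d\|^2$. In the third term, replacing $\hat\chi_t$ by $\chi_t$ costs at most $C\kappa(1+\|d\|^2)$, by~\eqref{errors} and $|\Delta_s|\le C\kappa$. After this replacement the term has mean zero, because $\Delta_s$ and $H_t$ are $\cF_t$-measurable. Hence $\E\,\Reg_W\le C+C\kappa\E\|d\|^2$.

For the same reason, $\E\langle\Delta,\cS H^\star\chi\rangle=0$. Thus
\[
\E\,\Reg_I=\E\big[\|\Delta\|^2+2\langle\Delta,p-p^\star\rangle\big]\ge-\E\|\cS e\|^2-C\ge-C(1+\E\|d\|^2).
\]
Since $\Reg=\Reg_W-\kappa\Reg_I$, we conclude that $\E\,\Reg\le C+C\kappa\E\|d\|^2$. It remains to choose $\kappa$ with $C\kappa\le\varepsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fin}}

\begin{proof}
Fix $\alpha$, $b$ and $\Theta^\star$ as in Lemma~\ref{lem:expert}, and let $i$ be the expert given by that lemma for some $\varepsilon\in(0,1)$. Run $\piu$ against any opponent. We compare its cost with the cost of $\pi^\circ$ on the same realized sequence $w$. Inequality~\eqref{base} applies to this sequence, since its proof uses only that $w_t$ is $\cF_{t+1}$-measurable and that $\xi_t\sim\nu$ is independent of $\cF_t$.

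\emph{Step 0: negligible terms.}
Call a quantity \emph{negligible} if, for every $\varepsilon'>0$, it is at most $\varepsilon'\|d\|^2+C_{\varepsilon'}$ for all $T$ and almost all paths. The constant may depend on $i$. Put $w_{\max}:=\max_{t<T}|w_t|\le b+\|d\|$.

An exceedance at a level $\ell\ge b$ has $|d_t|\ge1$. Completing such an epoch therefore requires $\|d\|^2\ge2^\ell$, and so $\ell_T\le b+1+\log_2(1+\|d\|^2)$. Hence
\begin{equation}\label{neg1}
\ell_T^j(1+w_{\max})\ \text{is negligible for each fixed } j.
\end{equation}
Also,
\begin{equation}\label{large}
\sum_{t<T}|w_t|^21_{\{|w_t|>2b\}}\le4\|d\|^2.
\end{equation}
For any integer cutoff $\bar\ell\ge2b$, at most $2^{\bar\ell}$ exceedances occur at levels below $\bar\ell$. The sum of $|w_t|$ over all exceedances is thus at most $2^{\bar\ell}w_{\max}+4\|d\|^2/\bar\ell$. As $\bar\ell$ is arbitrary,
\begin{equation}\label{neg2}
\sum_{t<T}(1+|w_t|)1_{\{|w_t|>\ell_t\}}\ \text{is negligible.}
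\end{equation}

Let $y:=\cN w$, $c_t^\star:=D\Theta^\star z_t(\tilde w)-(\cU\tilde w)_t$ and $v^\star:=\cU w+c^\star$. By Lemma~\ref{lem:pred}(a),
\[
\cC_T(\piu)-\cC_T(\pi^\circ)=
\underbrace{\|c-y\|^2-\|c^i-y\|^2}_{Y_1}
+\underbrace{\|c^i-y\|^2-\|c^\star-y\|^2}_{Y_2}
+\underbrace{\cC_T(v^\star)-\cC_T(\pi^\circ)}_{Y_3}.
\]

\emph{Step 1: $Y_1$ is negligible.}
Summing Lemma~\ref{lem:mix} over the epochs gives
\[
\sum_{t<T}\Big(|c_t-y_t^{[\ell_t^4]}|^2-|\bar c_t^i-y_t^{[\ell_t^4]}|^2\Big)\le C\ell_T^9\log(i(i+1)),
\]
which is negligible. Put $\Lambda_t(a):=\sum_{s<T}\alpha_0^{|t-s|}|w_s|1_{\{|w_s|>a\}}$, so that $|y_t-y_t^{[a]}|\le C_0\Lambda_t(a)$. Replacing the target by $y_t$ adds at most $C\ell_t^3\Lambda_t(\ell_t^4)$ to the $t$th summand.

Next we replace $\bar c_t^i$ by $c_t^i$. Since $|c_t^i|\le C\ell_t^2$, the two coincide once $\ell_t\ge\bar\ell$, for any sufficiently large $\bar\ell\ge2b$. At the other times, $y_t^{[\ell_t]}$ lies in the ball onto which we project, so
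\[
|\bar c_t^i-y_t|^2-|c_t^i-y_t|^2\le2|c_t^i|\,|y_t-y_t^{[\ell_t]}|\le C\ell_t^2\Lambda_t(\ell_t).
\]

For an epoch $I$ of level $\ell$, we have $\sum_{t\in I}\Lambda_t(\ell)\le C2^\ell w_{\max}$. Indeed, $I$ contains at most $2^\ell$ exceedances, and $\sum_{t\in I,s\notin I}\alpha_0^{|t-s|}\le C$. Both kinds of errors at levels below $\bar\ell$ therefore total at most $C_{\bar\ell}\,w_{\max}$. At levels $\ell_t\ge\bar\ell$, the inequality $|w_s|>\ell_t^4$ implies $\ell_t^3|w_s|\le|w_s|^2/\bar\ell$. By~\eqref{large}, these errors total at most $C\|d\|^2/\bar\ell$, with $C$ independent of $\bar\ell$. This proves the claim.

\emph{Step 2: $Y_2\le\Reg+C\varepsilon(1+\|d\|^2)$, with $C$ independent of $\varepsilon$.}
Keep the outputs $\Theta_t^i$ fixed. For sequences $w',w''$, put $\Delta_t(w'):=D(\Theta^\star-\Theta_t^i)z_t(w')$ and
\[
\Psi_t(w',w''):=|\Delta_t(w')|^2+2\Delta_t(w')^\top\big[Dp(w'')_t-(\cU(w''-w'))_t-D\Theta^\star z_t(w')\big].
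\]
Then $Y_2=\sum_t\Psi_t(\tilde w,w)$ and $\Reg=\sum_t\Psi_t(w^b,w^b)$. The sequences $w$, $\tilde w$ and $w^b$ agree outside
\[
E:=\{t<T:|w_t|>\min(b,\ell_t)\},
\]
and their entries are bounded by $|w_t|$. Since $|\Theta^\star-\Theta_t^i|\le\varepsilon$,
\begin{align*}
|Y_2-\Reg|&\le C\varepsilon\sum_t\Big(1+\sum_s\alpha^{|t-s|}|d_s|\Big)\sum_{s\in E}\alpha^{|t-s|}|w_s|\\
&\le C\varepsilon\Big[\sum_{s\in E}|w_s|+\|d\|\Big(\sum_{s\in E}|w_s|^2\Big)^{1/2}\Big].
\end{align*}
The claim follows from $\#E\le2^b+\|d\|^2$ and $\sum_{s\in E}|w_s|^2\le2b^2\#E+2\|d\|^2$.

\emph{Step 3: $Y_3\le\lambda'\|d\|^2-\|\cT_\lambda d\|^2$ up to a negligible term.}
We have $v^\star=D\Theta^\star z(\tilde w)+\cU(\psi w)$. By Lemma~\ref{lem:pred}, replacing the first summand by the signal that $\pi^\circ$ produces under $\tilde w$ changes the cost by at most $C(1+w_{\max})$. After this replacement, linearity shows that the output is
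\[
\mathbf s^\circ+\cT_\lambda d+(\cT_*-\cT_\lambda)\psi w,
\]
where $\mathbf s^\circ$ is the uniformly bounded output of the reference process. The output of $\pi^\circ$ under $w$ is $\mathbf s^\circ+\cT_\lambda d$. By~\eqref{neg2}, both $|\langle\mathbf s^\circ,(\cT_*-\cT_\lambda)\psi w\rangle|$ and $\|\psi w^\circ\|^2$ are negligible, and hence so is $\|d\|\|\psi w^\circ\|$. Writing $\psi w=\psi d+\psi w^\circ$, we find that, up to a negligible term,
\[
Y_3\le\|\cT_\lambda(1-\psi)d+\cT_*\psi d\|^2-\|\cT_\lambda d\|^2.
\]

Compare the first term on the right with
\begin{equation}\label{ims}
\|\cT_\lambda\sqrt{1-\psi}\,d\|^2+\|\cT_*\sqrt\psi\,d\|^2-\|(\cT_\lambda-\cT_*)\sqrt{\psi(1-\psi)}\,d\|^2,
\end{equation}
which is at most $\lambda'\|d\|^2$ by~\eqref{gain}. For fixed $\psi$, both expressions are quadratic forms in $d$. Their $(s,t)$ blocks are combinations of the $(s,t)$ blocks of the four operators $\cT^*\cT'$ with $\cT,\cT'\in\{\cT_\lambda,\cT_*\}$, and these blocks are bounded by $C\alpha^{|t-s|}$. The coefficients are $\frac12$-H\"older functions of $(\psi_s,\psi_t)$, and they agree in the two expressions when $\psi_s=\psi_t$. The expressions therefore differ by at most
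\begin{equation}\label{comm}
C\sum_{s,t}\alpha^{|t-s|}|\psi_s-\psi_t|^{1/2}|d_s||d_t|.
\end{equation}

We show that~\eqref{comm} is negligible. By symmetry, consider pairs with $|w_s|\ge|w_t|$ and $\psi_s\ne\psi_t$. One of the two times is an exceedance. One of them has $\psi<1$, so $|w_t|\le\ell_T^2$ and $|d_s||d_t|\le C\ell_T^2(1+w_{\max})$. The weights $\alpha^{|t-s|}$ sum to at most $C\ell_T$ over pairs in different epochs, and to at most $C2^{\bar\ell}$ over such pairs within epochs of level below $\bar\ell$. These contributions are negligible by~\eqref{neg1}.

The remaining pairs lie in one epoch of level $\ell\ge\bar\ell\ge2b$ and have $|w_s|>\ell$. Put $a:=\max\{|w_t|,\ell\}\le|w_s|$. Then $|d_s|\le2|w_s|$, $|d_t|\le2a$, and
\[
|\psi_s-\psi_t|\le\frac{\log(|w_s|/a)}{\log\ell}\le\frac{|w_s|^2}{a^2\log\bar\ell}.
\]
By~\eqref{large}, these pairs contribute at most $C\|d\|^2/\sqrt{\log\bar\ell}$. Since $\bar\ell$ is arbitrary, the claim follows.

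\emph{Step 4: conclusion.}
Combine Steps 1--3 with Lemma~\ref{lem:expert} and~\eqref{base}. The terms $\|\cT_\lambda d\|^2$ cancel, and $Q_f\preceq X$ gives
\[
J_T^{\lambda,\nu}(\piu,\gamma)\le T\rho-(\lambda-\lambda'-C\varepsilon)\E\|d\|^2+C_\varepsilon L_T,
\]
where $C$ does not depend on $\varepsilon$. Choose $\varepsilon$ with $C\varepsilon\le\lambda-\lambda'$. Proposition~\ref{prop:known} gives $V_T\ge T\rho-C$, so $\cE_T(\piu;\lambda,\nu)=O(L_T)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}}

\begin{proof}
Here $P=X=1$, $r=0$, and $g(x)$ is the constant $g=\lambda/(2\lambda-1)$. The map $\lambda\mapsto g$ is a homeomorphism from $[2,3]$ onto $[3/5,2/3]$. We have $u_t^\circ=-g$, and
\[
w_t^\circ=2g+\frac{g}{1-g}(\xi_t-1)
\]
is an i.i.d.\ sequence. Its density is continuously differentiable in $(g,w)$ and has uniformly bounded support. Its Fisher information with respect to $g$ is bounded by some $\bar I<\infty$, since the density $\varphi$ of $\nu$ has $(\varphi')^2/\varphi$ bounded. By Proposition~\ref{prop:known},
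\[
\cE_T(\pi;\lambda,\nu)\ge\tfrac12\mathcal R_T(g)-C(\lambda),\qquad\mathcal R_T(g):=\sum_{t<T}\E_g(u_t+g)^2.
\]
Here $-u_t$ is an estimator of $g$ based on $t$ observations.

Take any subinterval and a continuously differentiable prior density on it that vanishes at the endpoints and has finite Fisher information $I_0$. The van Trees inequality~\cite{GL} states that, in this regular model, every estimator based on $t$ observations has Bayes mean squared error at least $1/(t\bar I+I_0)$. The prior mean of $\mathcal R_T$ is therefore at least $\bar I^{-1}\log T-O(1)$. Consequently, none of the sets
\[
\{g\in[3/5,2/3]:\mathcal R_T(g)\le(2\bar I)^{-1}\log T\ \text{for all }T\ge j\},\qquad j=2,3,\ldots,
\]
contains an interval. They are closed, since $\mathcal R_T$ is lower semicontinuous by Fatou's lemma. The complement of their union is residual, and the assertion holds there with $c_1=1/(4\bar I)$.
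\end{proof}

\subsection{Proof of Theorem~\ref{thm:inf}}

\begin{proof}
The lower bound follows from~\eqref{down}. For the upper bound, let $\lambda_1\in(\lambda_*,\lambda)$ satisfy $2(\lambda-\lambda_1)\le c_0$. Since $\E\|w-\xi\|^2\le2\E\|d\|^2+CT$, inequality~\eqref{up} shows that the policy $\pi^\circ$ for $(\lambda,\nu)$ satisfies
\[
\sup_\gamma J_T^{\lambda_1,\nu}(\pi^\circ,\gamma)\le T\rho(\lambda,\nu)+C+C(\lambda-\lambda_1)T.
\]
Hence $\rho(\lambda_1,\nu)\le\rho(\lambda,\nu)+C(\lambda-\lambda_1)$, with $C$ independent of $\lambda_1$.

For an empirical distribution $\nu_1$ and any $\mu\in\cP_2$, the triangle inequality gives
\[
\lambda_1W_2(\mu,\nu_1)^2\le\lambda W_2(\mu,\nu)^2+\frac{\lambda\lambda_1}{\lambda-\lambda_1}W_2(\nu,\nu_1)^2.
\]
The policy $\piu$ does not depend on $(\lambda_1,\nu_1)$, so Theorem~\ref{thm:fin}(a) yields
\[
J_\infty^{\lambda,\nu}(\piu,\gamma)\le\rho(\lambda_1,\nu_1)+\frac{\lambda\lambda_1}{\lambda-\lambda_1}W_2(\nu,\nu_1)^2.
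\]
The function $\rho(\lambda_1,\cdot)$ is a polynomial in the mean and covariance, and is therefore $W_2$-continuous. Let $\nu_1\to\nu$, and then let $\lambda_1\uparrow\lambda$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

\begin{proof}
The expected quadratic cost is at most $J_T^{\lambda,\nu}+T\lambda\theta^2$, so the first two claims follow from Theorems~\ref{thm:inf} and~\ref{thm:fin}. For the last claim, take $\nu=\mu$ and $\theta=0$. Since $P^\lambda\to X$, the average cost of $\piu$ is at most $\rho_\infty:=\lim_{\lambda\to\infty}\rho(\lambda,\mu)$. This limit is obtained by substituting $P=X$, $\Phi=BR^{-1}B^\top$ and $\lambda M^{-1}=I$. With these substitutions, $w^\circ=\xi$ and the first three identities in~\eqref{foc} hold. The proof of~\eqref{down}, with the penalty terms omitted, then shows that every policy has average cost at least $\rho_\infty$ under i.i.d.\ disturbances with law $\mu$.
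\end{proof}

\end{document}
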